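# Optimal lower bounds for the variance of a reduced-order dependence measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample Joint Mutual Information (JMI) is asymptotically normal when its asymptotic variance σ² is positive. We determine how small σ² can be for a given value of JMI, for fixed finite alphabets and cell probabilities bounded away from zero. We prove that $\sigma^2\ge c\,\mathrm{JMI}^{2-1/m}$, where $m$ is an explicit integer depending on the alphabets of the two tested variables. With at least four conditioning variables on suitable alphabets, this exponent is attained, even under conditional independence. For a binary response we find the optimal exponent for every number of conditioning variables. This yields sharp worst-case thresholds for asymptotic normality. For the other measures $J^{\beta,\beta}$ with $k$ conditioning variables, a quadratic lower bound near independence fails exactly when $\beta^{-1}I$ is a sum of $k$ orthogonal projections in a dimension smaller than both alphabet sizes.

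**Keywords:** joint mutual information · asymptotic variance · conditional independence · Łojasiewicz exponent · sums of projections.

## 1 INTRODUCTION

Suppose that we want to decide whether a predictor $X$ carries information on a response $Y$ given already selected predictors $Z_1,\dots,Z_k$. Conditional mutual information is hard to estimate for large $k$, so it is often replaced by a reduced-order measure $J^{\beta,\gamma}$ [1], such as JMI [12]. Kubkowski, Łazęcka and Mielniczuk [6] proved that the sample version of such a measure has a normal limit if its asymptotic variance $\sigma^2$ is positive, and behaves as a Gaussian quadratic form otherwise. For binary $Y$ they showed that $\sigma^2=0$ is equivalent to $\mathrm{JMI}=0$. Their test relies on this equivalence and uses the estimated variance to switch between the two limits. They also found that for $\beta=\gamma$ the values $\beta^{-1}\in\{1,\dots,k-1\}$ are exceptional.

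The normal approximation takes over when $n\sigma^2$ is large. The usefulness of the equivalence therefore depends on how small $\sigma^2$ can be for a given JMI. For $k=1$ the two quantities are of the same order. We show that this fails for every $k\ge2$.

We work with fixed alphabets and cell probabilities bounded away from zero. Optimality refers to the worst case over the alphabets of the $Z_s$. Put
$$d=\min(|\mathcal X|,|\mathcal Y|)-1,\qquad m=\begin{cases}2d,&|\mathcal X|=|\mathcal Y|,\\ 2d+1,&|\mathcal X|\ne|\mathcal Y|.\end{cases}\tag{1}$$
Table 1 lists the smallest $\theta$ for which $\sigma^2\ge c\,\mathrm{JMI}^\theta$ (Theorem 1). It also gives the order which JMI must exceed to guarantee asymptotic normality (Theorem 3). The only case left open is $k=3$, $m\ge5$, where we place the exponent between $7/4$ and $2-1/m$.

**Table 1.** Optimal exponents for JMI.

| $k$ | Alphabets of $X$ and $Y$ | $\theta$ | Threshold |
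|---|---|---|---|
| 1 | any | 1 | $n^{-1}$ |
| 2 | any | 3/2 | $n^{-2/3}$ |
| ≥ 3 | both binary | 3/2 | $n^{-2/3}$ |
| ≥ 3 | exactly one binary | 5/3 | $n^{-3/5}$ |
| ≥ 3 | both ternary | 7/4 | $n^{-4/7}$ |
| ≥ 4 | any | $2-1/m$ | $n^{-m/(2m-1)}$ |

Theorem 2 treats the remaining values of $\beta=\gamma>0$. There the exceptional integers of [6] turn out to be the one-dimensional case of a condition on sums of projections.

The dichotomy of limit laws was established for multiinformation in [10] and for the short expansion of conditional mutual information in [7]. The limit at $\mathrm{JMI}=0$ is studied further in [8]. These results concern a fixed distribution. The inequality we seek is a Łojasiewicz gradient inequality, and the general theory [9] supplies only an unspecified exponent below 2. Sharp exponents have recently been found for factorizations of a fixed matrix [2,4]. For two factors the worst case corresponds to $\theta=3/2$ in our normalization. JMI instead compares $k$ factorizations with a table which itself varies, and this produces the larger, dimension-dependent exponents. We know of no earlier determination of the exponent for JMI with $k\ge2$.

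## 2 PRELIMINARIES

### 2.1 The Measure and Its Variance

All variables are finite-valued, $|\mathcal X|,|\mathcal Y|\ge2$ and $Z=(Z_1,\dots,Z_k)$. We write $I$ for mutual information, or for the identity matrix when it has no arguments. For $\beta>0$ let
$$J=J^{\beta,\beta}=(1-k\beta)I(X,Y)+\beta\sum_{s=1}^kI(X,Y|Z_s).$$
The choice $\beta=1/k$ gives JMI, and $\beta=1$ gives the CIFE criterion. Define
$$\ell_0=\log\frac{p(x,y)}{p(x)p(y)},\qquad \ell_s=\log\frac{p(x,y|z_s)}{p(x|z_s)p(y|z_s)},\qquad \psi=(1-k\beta)\ell_0+\beta\sum_{s=1}^k\ell_s .$$
Then $J=\mathbb E\psi$, and $\psi$ is the gradient of $J$ up to an additive constant. The asymptotic variance of the plug-in estimator is $\sigma^2=\operatorname{Var}\psi$ [6, Theorem 1].

Let $\mathcal P_\eta$ be the set of distributions with all $p(x,y,z)\ge\eta>0$. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on $\eta,\beta,k$ and the alphabets. By Pinsker's inequality and the chi-square bound for relative entropy, on $\mathcal P_\eta$ we have
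$$I(X,Y)\asymp\|\ell_0\|_\infty^2,\qquad I(X,Y|Z_s)\asymp\|\ell_s\|_\infty^2.\tag{2}$$
Also $\sigma\le\|\psi-J\|_\infty\le\eta^{-1/2}\sigma$.

### 2.2 Conventions

The problem is symmetric in $X$ and $Y$. Splitting a value of $X$ or $Y$ at random into equally likely copies does not change $\ell_0,\dots,\ell_k$. Hence every example extends to larger alphabets.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\circ$ the entrywise product. Every eigenvalue of a square matrix $K$ has modulus at most $\|K^2\|^{1/2}$. Thus in fixed dimension
$$\operatorname{tr}K=O(\|K^2\|^{1/2}).\tag{3}$$

In the examples, means and inner products refer to uniform distributions. We write $(u\otimes v)(x,y)=u(x)v(y)$. A function $F(x,y)$ acts by $(Fv)(x)=|\mathcal Y|^{-1}\sum_yF(x,y)v(y)$, and its adjoint is $F^*$.

On an alphabet $\{0,1,\dots\}$, let $h_i$ be the Helmert contrast, that is, the unit vector proportional to $(1,\dots,1,-i,0,\dots,0)$ with $i$ ones. These vectors are centred and orthonormal. For $l>i$, the vector $h_l$ is constant on the support of $h_i$.

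## 3 VARIANCE OF A GENERAL DEPENDENCE MEASURE

### 3.1 Reduction to Matrices

Fix a value $z^0$ of $Z$ and put $A_s(x,y)=\exp\ell_s(x,y,z^0_s)-1$. Let
$$M(x,y)=p(x,y),\qquad M_s(x,y)=\sum_{z_s}p(z_s)p(x|z_s)p(y|z_s),$$
and let $p_X,p_Y$ be the vectors of marginal probabilities.

**Lemma 1.** *On $\mathcal P_\eta$ we have $e^{\ell_s}=1+A_s+O(\sigma)$ and*
$$M-M_s=A_s\circ M_s+O(\sigma),\qquad A_sp_Y=O(\sigma),\qquad A_s^Tp_X=O(\sigma),\tag{4}$$
$$A_s^TM_s=O(\sigma),\qquad M_sA_s^T=O(\sigma),\qquad A_s^TM_sA_s^T=O(\sigma^2).\tag{5}$$

*Proof.* Changing only $z_s$ changes $\psi$ by $\beta$ times the change in $\ell_s$. This proves the first claim. The first part of (4) then follows from $p(x,y)=\sum_{z_s}p(z_s)e^{\ell_s}p(x|z_s)p(y|z_s)$.

Let $u=(p(x|z_s))_x$ and $v=(p(y|z_s))_y$. Since $\sum_ye^{\ell_s}p(y|z_s)=1$, we have $A_sv=O(\sigma)$, and likewise $A_s^Tu=O(\sigma)$. The vectors $p_X,p_Y$ and the matrix $M_s$ are the averages of $u$, $v$ and $uv^T$ over $Z_s$. This gives the remaining claims. For the last one, note that $A_s^Tuv^TA_s^T=(A_s^Tu)(A_sv)^T$. ∎

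For $\sigma=0$, the first two relations in (5) are the likelihood equations for a table of constrained rank, cf. [3]. The next lemma goes in the opposite direction and builds a distribution from matrices. All objects in it depend on a parameter $t\to0$.

**Lemma 2.** *Let $r(x,y)$ have mean 1 and tend to 1. Let $B_s=\sum_{j=1}^Nu_{sj}\otimes v_{sj}$, where $N$ is fixed, the factors are centred and bounded, and $\|u_{sj}\|\|v_{sj}\|\to0$. Put $C_s=r/(1+B_s)-1$ and assume that, for some $\tau\to0$,*
$$C_s1,\quad C_s^*1,\quad C_sv_{sj},\quad C_s^*u_{sj}\quad\text{are all }O(\tau).\tag{6}$$
*Then for small $t$ there are distributions $p_t\in\mathcal P_\eta$, with fixed $\eta$ and alphabets, such that*
$$\ell_0=\log r+O(\tau),\quad \ell_s=\log(1+C_s)+O(\tau),\quad \psi=\log r-\beta\sum_s\log(1+B_s)+O(\tau).$$

*Proof.* In each pair, multiply the larger factor by a small constant and divide the smaller one by the same constant. We may thus assume that all factors are bounded by $1/(2\sqrt N)$. For $z_s=(j,\zeta)\in\{1,\dots,N\}\times\{-1,1\}$ let
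$$\pi_s=(1+\zeta\sqrt N\,u_{sj}(x))(1+\zeta\sqrt N\,v_{sj}(y))\in[1/4,9/4].$$
The mean of $\pi_s$ over $z_s$ is $1+B_s$. Hence
$$p_t(x,y,z)=\frac{r(x,y)}{|\mathcal X||\mathcal Y|}\prod_s\frac{\pi_s}{2N(1+B_s)}$$
is a distribution with cells bounded away from zero.

Relative to the uniform distribution, $(X,Y,Z_s)$ has density $(1+C_s)\pi_s$. By (6), the densities of $(X,Z_s)$ and $(Y,Z_s)$ are the two factors of $\pi_s$, each multiplied by $1+O(\tau)$. The densities of $X$, $Y$ and $Z_s$ are therefore $1+O(\tau)$. The formulas follow. ∎

### 3.2 Special Case: JMI

Let $m_1=1$, $m_2=2$ and $m_k=m$ for $k\ge3$, with $m$ as in (1). Put $\theta_k=2-1/m_k$.

**Theorem 1.** *Let $\beta=1/k$.*

*(i) For all finite alphabets and every $\eta>0$ there is $c>0$ such that $\sigma^2\ge c\,\mathrm{JMI}^{\theta_k}$ on $\mathcal P_\eta$.*

*(ii) Assume that $k\ne3$ or $m\le4$. There are alphabets for $Z_1,\dots,Z_k$, a number $\eta>0$ and distributions $p_t\in\mathcal P_\eta$ such that, as $t\to0$,*
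$$\mathrm{JMI}\asymp t^{2m_k},\qquad \sigma^2\asymp\mathrm{JMI}^{\theta_k}.$$
*For $k\ge2$ they can be chosen so that $X\perp Y|Z$.*

*(iii) For $k=3$ and $m\ge5$ there is such a family with $\mathrm{JMI}\asymp t^8$ and $\sigma^2=O(\mathrm{JMI}^{7/4})$.*

The lower bound holds because a small variance limits the gaps between consecutive singular values of the table $M$. In the example, these gaps are as large as the limit allows.

*Proof of (i).* Write $\mathrm{JMI}=\varepsilon^2$, assume $\varepsilon>0$ and put $w=\sigma/\varepsilon^2$. For all $x,y$,
$$\varepsilon^2=k^{-1}\sum_s\log(1+A_s(x,y))+O(\sigma).\tag{7}$$
Use $\log(1+a)\le a$, average over $y$ with weights $p(y)$ and apply (4). This gives $\varepsilon^2=O(\sigma)$, so $w$ is bounded away from zero.

We must show that $\varepsilon w^{m_k}$ is bounded away from zero. Suppose that it tends to zero along a sequence in $\mathcal P_\eta$. Then $\varepsilon\to0$ and $\sigma=o(\varepsilon)$. By (2), Lemma 1 and (7),
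$$\max_s\|A_s\|\asymp\varepsilon,\qquad \sum_sA_s=O(\sigma).\tag{8}$$
For $k=1$ this is already a contradiction.

Put $E_s=M-M_s$. By (4), $E_s=O(\varepsilon)$, and hence $E_s=A_s\circ M+O(\sigma)$. It follows that, eventually,
$$\sum_s\operatorname{tr}(A_s^TE_s)=\sum_{s,x,y}p(x,y)A_s(x,y)^2+o(\varepsilon^2)\ge c\,\varepsilon^2.\tag{9}$$
Since $\varepsilon^2=O(\sigma)$, relation (5) also gives
$$A_s^TM=O(\sigma),\qquad MA_s^T=O(\sigma).\tag{10}$$

Let $k=2$ and $K=A_1^T(E_1-E_2)=A_1^T(M_2-M_1)$. We have $A_1=-A_2+O(\sigma)$. Hence (9) gives $\operatorname{tr}K\ge c'\varepsilon^2$, while (5) gives $KA_1^T=O(\sigma^2)$ and so $K^2=O(\sigma^2\varepsilon)$. By (3), $1=O(\varepsilon w^2)$, a contradiction.

Now let $k\ge3$. Let $\lambda_0\ge\dots\ge\lambda_d$ be the singular values of $M$, so that $\lambda_0\asymp1$.

*Step 1: the gaps.* We claim that
$$\lambda_{j-1}=O\big(w^2(\lambda_j+\varepsilon)\big),\qquad j=1,\dots,d.\tag{11}$$
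Otherwise, for some $j$ and along a subsequence, $L=\lambda_{j-1}$ satisfies
$$w^2(\lambda_j+\varepsilon)=o(L).\tag{12}$$
Pass to singular bases of $M$, and partition all matrices after the first $j$ rows and columns. Then $M^{12}=0$, $M^{21}=0$, $\|(M^{11})^{-1}\|=1/L$ and $\|M^{22}\|=\lambda_j$. By (10) and (12),
$$A_s^{11},\ A_s^{12},\ A_s^{21}=O(\sigma/L)=o(\varepsilon).\tag{13}$$

Since $\varepsilon=o(L)$, the block $M_s^{11}$ has an inverse of norm $O(1/L)$. Let $G_s$ be the $|\mathcal Y|\times|\mathcal X|$ matrix with this inverse in its upper left corner and zeros elsewhere. Put $W_s=M_s-M_sG_sM_s$. The only block of $W_s$ which can be nonzero is the Schur complement
$$W_s^{22}=M^{22}-E_s^{22}-E_s^{21}(M_s^{11})^{-1}E_s^{12}=M^{22}-E_s^{22}+o(\varepsilon).\tag{14}$$
By (5), $A_s^TW_sA_s^T=O(\sigma^2/L)$. Therefore
$$(A_s^TW_s)^2=O\big(\sigma^2(\lambda_j+\varepsilon)/L\big)=o(\varepsilon^4),$$
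and (3) yields $\operatorname{tr}(A_s^TW_s)=o(\varepsilon^2)$. Combining this with (13), (14) and (8), we get
$$\sum_s\operatorname{tr}(A_s^TE_s)=\operatorname{tr}\Big(\sum_s(A_s^{22})^TM^{22}\Big)+o(\varepsilon^2)=O(\sigma\lambda_j)+o(\varepsilon^2).$$
By (12), $\sigma\lambda_j=\varepsilon^2w\lambda_j=o(\varepsilon^2)$. This contradicts (9) and proves (11).

*Step 2: the smallest singular value.* Choose $s$ with $a=\|A_s\|\asymp\varepsilon$, and unit vectors $f,g$ with $A_sg=af$ and $A_s^Tf=ag$. By (10),
$$M^Tf=O(\varepsilon w),\qquad Mg=O(\varepsilon w).\tag{15}$$
One of $f,g$ lies in a space of dimension $d+1$, so $\lambda_d=O(\varepsilon w)$. Iterating (11) gives $1=O(\varepsilon w^{2d+1})$. This is a contradiction if $m=2d+1$.

*Step 3: square tables.* Let $m=2d$, so that $\varepsilon w^2\to0$. By (5),
$$a^2f^TM_sg=g^TA_s^TM_sA_s^Tf=O(\sigma^2).$$
In singular bases of $M$ we thus have
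$$\sum_{i=0}^d\lambda_if_ig_i=f^TMg=O(\varepsilon^2w^2+\varepsilon)=O(\varepsilon).$$
Suppose that $\varepsilon w^2=o(\lambda_{d-1})$ along a subsequence. For $i<d$, (15) gives $f_i,g_i=O(\varepsilon w/\lambda_i)=o(1)$. Hence $|f_dg_d|\to1$ and
$$\lambda_d=O(\varepsilon+\varepsilon^2w^2/\lambda_{d-1})=O(\varepsilon).$$
But then (11) gives $\lambda_{d-1}=O(\varepsilon w^2)$, so there is no such subsequence. Thus $\lambda_{d-1}=O(\varepsilon w^2)$, and iterating (11) gives $1=O(\varepsilon w^{2d})$. This is again a contradiction. ∎

*Proof of (ii) and (iii).* In view of (i), only upper bounds on $\sigma$ are needed. For $k=1$ take $p(x,y)\propto1+t\,h_1(x)h_1(y)$ and an independent $Z_1$.

For $k\ge2$ we construct a family with $\mathrm{JMI}\asymp t^{2m}$ and $\sigma=O(\tau)$, where $\tau=t^{2m-1}$. It will require $k\ge2$ if $m=2$, $k\ge3$ if $m\in\{3,4\}$, and $k\ge4$ otherwise. Since examples extend to larger alphabets, this covers all cases. The alternating pattern of blocks below is familiar from writing a traceless matrix as a sum of four square-zero matrices, cf. [11].

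*Step 1: the table of $X$ and $Y$.* Let $|\mathcal Y|=d+1$ and $g_i=h_i$. If $m=2d$, let $|\mathcal X|=d+1$ and $f_i=h_i$ for $1\le i\le d$. If $m=2d+1$, let $|\mathcal X|=d+2$ and $f_i=h_{i+1}$ for $0\le i\le d$. Put $\Pi_i=f_i\otimes g_i$.

For a number $a$ chosen below, let $a_i=at^{2(i-1)}$ and
$$\rho_d=t^2+2a_d,\qquad \rho_i=t^2\rho_{i+1}+(1+t^2)^2a_i\quad(1\le i<d).\tag{16}$$
Then $\rho_i=t^{2(d+1-i)}+q_ia_i$, where $q_i$ depends only on $t$ and lies in $[1,3]$ for small $t$.

- If $m=2d$, take $a=-t^{2d}/(2+q_1)$, so that $\rho_1=-2a$.
- If $m=2d+1$, take $a=-t^{2d+2}$ and put $b=\sqrt{-a(\rho_1+a)}\asymp t^m$.

In both cases the $\rho_i$ are positive, and
$$\rho_i\asymp t^{2(d+1-i)},\qquad |a_i|\rho_i\asymp t^{2m},\qquad a_i=O(t^m)=O(\rho_i).\tag{17}$$
Let $R=\sum_{i=1}^d\rho_i\Pi_i$ and $r=1+R$.

*Step 2: dependences which cancel.* Define
$$F_i^\pm=a_i(f_i\pm tf_{i+1})\otimes(g_i\mp tg_{i+1})\quad(1\le i<d),\qquad F_d^+=2a_d\Pi_d,\qquad F_d^-=0.$$
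If $m=2d$, let $F_0^+=-2a\Pi_1$ and $F_0^-=0$. If $m=2d+1$, let $F_0^\pm=(\pm bf_0-af_1)\otimes g_1$. For $1\le i<d$ we have $F_i^++F_i^-=2a_i\Pi_i-2a_{i+1}\Pi_{i+1}$. Hence the sum of all the $F_i^\pm$ is zero.

Group the $F_i^\pm$ into four sums according to the sign and the parity of $i$. Only two of these sums are nonzero if $m=2$, and only three if $m\in\{3,4\}$. Let $E_1,\dots,E_k$ be the nonzero sums, padded with zeros. The terms within one $E_s$ involve disjoint sets of basis vectors. Thus
$$\sum_sE_s=0,\qquad \max_s\|E_s\|\asymp t^m.\tag{18}$$

*Step 3: factorization.* We write $B_s=R-E_s$ as a sum of terms $u\otimes v$ satisfying
$$E_sv=O(\tau),\qquad E_s^*u=O(\tau).\tag{19}$$
It suffices to do so in each of the following mutually orthogonal blocks.

(a) An index $i$ not involved in $E_s$ contributes $\sqrt{\rho_i}f_i\otimes\sqrt{\rho_i}g_i$. Both expressions in (19) vanish.

(b) The block of $F_d^+$ is $tf_d\otimes tg_d$, and $a_dt=O(\tau)$.

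(c) For $m=2d$, the block of $F_0^+$ is zero. For $m=2d+1$, the block of $F_0^\pm$ is $((\rho_1+a)f_1\mp bf_0)\otimes g_1$. By the choice of $b$, its first factor is orthogonal to $\pm bf_0-af_1$. Normalize so that $\|u\|=1$ and $\|v\|=O(\rho_1)$. Then $E_s^*u=0$ and $E_sv=O(b\rho_1)=O(\tau)$.

(d) For $1\le i<d$ write $F_i^\pm=a_if\otimes g$, with $f,g$ the two factors in its definition. The block is $B=\rho_i\Pi_i+\rho_{i+1}\Pi_{i+1}-a_if\otimes g$. By (16), $\langle f,Bg\rangle=0$. By (17), $Bg$ and $B^*f$ are $O(t\rho_{i+1})$. Let $f'\perp f$ and $g'\perp g$ be unit vectors in the two planes of the block. Then
$$B=f'\otimes v+u\otimes g',\qquad v=B^*f',\qquad u=\langle f,Bg'\rangle f/\|f\|^2 .$$
We have $E_s^*f'=0$ and $E_sg'=0$. Both $\langle g,v\rangle$ and $\langle f,u\rangle$ are $O(t\rho_{i+1})$. Since $a_it\rho_{i+1}=O(\tau)$, (19) follows.

All these factors are centred and bounded, and in each pair the product of the norms tends to zero.

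*Step 4: the distribution.* Expand $E_s$ in the functions $f_i\otimes g_j$. By (17) and the estimates above, the coefficient of $f_i\otimes g_j$ is $O(\tau/\rho_{\max(i,j)})$. On the support of this function, $\Pi_l=\Pi_l(0,0)$ for every $l>\max(i,j)$. Hence $r=r(0,0)+O(\rho_{\max(i,j)})$ on that support. Therefore
$$C_s=\frac{E_s}{r-E_s}=\frac{E_s}{r}+O(t^{2m})=\frac{E_s}{r(0,0)}+O(\tau).$$
Since $E_s$ has zero row and column means, (19) implies (6). Lemma 2 gives $\ell_s=E_s/r(0,0)+O(\tau)$. By (18) and (2), $\psi=O(\tau)$ and $\mathrm{JMI}\asymp t^{2m}$, as required.

*Step 5: conditional independence.* Let $p\in\mathcal P_\eta$ and $k\ge2$. Give $(T,Y,Z)$, with $T\in\mathcal X$, the probabilities
$$\frac{p(\xi,y,z)-\eta\,p(y,z)/|\mathcal X|}{1-\eta}\ge\frac\eta2,\qquad \xi\in\mathcal X.$$
Let $X=T$ with probability $1-\eta$, and otherwise draw $X$ uniformly. Then $(X,Y,Z)$ has distribution $p$, and $X\perp(Y,Z)|T$.

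We hide $T$ with a one-time pad. Identify $\mathcal X$ with a cyclic group, and let $U$ be uniform on it and independent of everything else. Replace $Z_1$ by $(Z_1,U)$ and $Z_2$ by $(Z_2,T+U)$. Each of $U$ and $T+U$ is independent of $(X,Y,Z)$, so the $\ell_s$, JMI and $\sigma$ are unchanged. The new conditioning vector is equivalent to $(Z,T,U)$, given which $X$ and $Y$ are independent. All new cell probabilities are at least $\eta^2/(2|\mathcal X|^2)$. ∎

### 3.3 Remaining Values of β

For general $\beta$ the measure $J$ can change sign. We therefore compare $\sigma^2$ with
$$D=I(X,Y)+\sum_sI(X,Y|Z_s),$$
which vanishes exactly in Scenario 1 of [6]. Fix $k,\beta,\mathcal X,\mathcal Y$. Call $\theta$ *admissible* if, for all alphabets of the $Z_s$ and all $\eta>0$, there are $c,\delta>0$ such that $\sigma^2\ge cD^\theta$ whenever $p\in\mathcal P_\eta$ and $D\le\delta$.

Let $\Sigma_{k,d}$ be the set of numbers $\alpha$ such that $P_1+\dots+P_k=\alpha I$ for some orthogonal projections $P_s$ on some $\mathbb R^j$ with $1\le j\le d$.

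**Theorem 2.** *Let $\beta>0$ and $\beta\ne1/k$.*

*(i) Suppose that $\beta^{-1}\notin\Sigma_{k,d}$. The smallest admissible exponent is $2$ if $\beta>1/k$, $k\ge2$ and $m\ge3$. In all other cases it is $3/2$.*

*(ii) Suppose that $\beta^{-1}\in\Sigma_{k,d}$. Then no $\theta<5/2$ is admissible. Moreover, any given $\theta$ is inadmissible once both $\mathcal X$ and $\mathcal Y$ are large enough.*

*Proof. Lower bounds.* Take a sequence in $\mathcal P_\eta$ with $0<D=\varepsilon^2\to0$ and $\sigma=o(\varepsilon^{3/2})$. Consider the matrices with entries
$$\frac{\sqrt{p(x)p(y)}\,A_s(x,y)}{\varepsilon},\qquad\frac{M_s(x,y)-p(x)p(y)}{\varepsilon\sqrt{p(x)p(y)}},\qquad\frac{M(x,y)-p(x)p(y)}{\varepsilon\sqrt{p(x)p(y)}}.$$
By (2) and Lemma 1 they are bounded. Along a subsequence, $p$ converges and these matrices converge to limits $\bar A_s,\bar B_s,\bar R$, which are not all zero. The matrices $\bar B_s$ and $\bar R$ annihilate the limit of $\sqrt{p_Y}$, and their transposes annihilate the limit of $\sqrt{p_X}$. In particular $\operatorname{rank}\bar R\le d$.

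From (4), (5) and $\psi=O(\sigma+\varepsilon^2)$ we obtain
$$\bar R=\bar A_s+\bar B_s,\qquad \bar R=\beta\sum_s\bar B_s,\qquad \bar A_s^T\bar B_s\bar A_s^T=0.$$
Thus $\bar A_s^T\bar B_s$ is nilpotent and has trace zero, so $\|\bar R\|_F^2=\|\bar A_s\|_F^2+\|\bar B_s\|_F^2$. Hence $\bar R\ne0$, and
$$\|\bar R\|_F^2=\beta\sum_s\|\bar B_s\|_F^2\le k\beta\|\bar R\|_F^2 .$$
This is impossible for $\beta<1/k$.

If $k=1$ or $m=2$, each $\bar B_s$ is a multiple of $\bar R$. Orthogonality then forces $\bar B_s\in\{0,\bar R\}$, so $\beta^{-1}\in\Sigma_{k,1}$. This proves admissibility of $3/2$ in all cases claimed.

If $\sigma=o(\varepsilon^2)$, then (4) and (5) also give $\bar A_s^T\bar B_s=0$ and $\bar B_s\bar A_s^T=0$. Let $P_s$ be the projection onto the range of $\bar B_s$. The first identity gives $P_s\bar R=\bar B_s$. The second gives $\bar R\bar B_s^T=\bar B_s\bar B_s^T$, so the range of $P_s$ lies in that of $\bar R$. On the latter space $\beta\sum_sP_s=I$, and hence $\beta^{-1}\in\Sigma_{k,d}$. Thus 2 is admissible in (i).

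*Examples for (i).* We use Lemma 2. For any $\beta$, take $r=1+t^2h_1\otimes h_1$ and $u_s=v_s=t(k\beta)^{-1/2}h_1$. Then (6) holds with $\tau=t^3$. We get $\psi=O(t^3)$ and $D\asymp t^4$, so no $\theta<3/2$ is admissible.

Now let $\beta>1/k$, $k\ge2$, $|\mathcal X|=3$ and $|\mathcal Y|=2$. Write $\beta^{-1}=i+2\cos^2\varphi$ with an integer $0\le i\le k-2$. In the plane of centred functions on $\mathcal X$, let $P_1,P_2$ project onto the lines at angles $\pm\varphi$ to $h_1$. Let $i$ further projections be the identity and the rest be zero. Then $\beta\sum_sP_sh_1=h_1$.

Take $r=1+t\,h_1\otimes h_1$, $u_s=P_sh_1$ and $v_s=th_1$. Since $C_s=t(h_1-P_sh_1)\otimes h_1+O(t^2)$, (6) holds with $\tau=t^2$. We get $\psi=O(t^2)$ and $D\asymp t^2$, so no $\theta<2$ is admissible.

*Examples for (ii).* Let $\beta\sum_sP_s=I$ on $\mathbb R^j$. On alphabets of size $j+1$ put $h=(h_1,\dots,h_j)^T$ and
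$$B_s=t^2h(x)^TP_sh(y),\qquad R=\beta\sum_sB_s=t^2h(x)^Th(y).$$
Factorize $B_s$ with $u=v=t\,e^Th$, where $e$ runs over an orthonormal basis of the range of $P_s$. Let $r$ be $\prod_s(1+B_s)^\beta$ divided by its mean, and put $Q=(R^2-\beta\sum_sB_s^2)/2$. Products of functions are pointwise here.

The mean over $y$ of $R^2$ is $t^4|h(x)|^2$. The means over $y$ of $RB_s$ and $B_s^2$ both equal $t^4|P_sh(x)|^2$. By symmetry, $Q$ and $B_s(R-B_s)$ therefore have zero row and column means. It follows that $r=1+R+Q+O(t^6)$ and
$$C_s=R-B_s+Q-B_s(R-B_s)+O(t^6).$$
The operator $R-B_s$ annihilates the factors of $B_s$, so (6) holds with $\tau=t^5$. Hence $\sigma=O(t^5)$ and $D\asymp t^4$, which excludes $\theta<5/2$.

For the last claim, consider jointly Gaussian vectors $X,Y,Z_1,\dots,Z_k$, each standard in $\mathbb R^j$. Let $\operatorname{Cov}(X,Y)=t^2I$ and $\operatorname{Cov}(X,Z_s)=\operatorname{Cov}(Y,Z_s)=tP_s$, and let the $Z_s$ be independent. For small $t$ this covariance is positive definite.

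The components of $X,Y$ in the range of $P_s$ are independent given $Z_s$. Their components in the kernel of $P_s$ are independent of those in the range and of $Z_s$. Hence $\ell_0=\Lambda(I)$ and $\ell_s=\Lambda(I-P_s)$, where
$$\Lambda(P)=-\frac{\operatorname{tr}P}{2}\log(1-t^4)+\frac{2t^2x^TPy-t^4(x^TPx+y^TPy)}{2(1-t^4)}.$$
Since $\Lambda$ is linear, $\psi=\Lambda(I-\beta\sum_sP_s)=0$.

Let $L_t$ be the density of this Gaussian distribution relative to the one at $t=0$. The Taylor coefficient of $t^i$ in $L_t$ is a polynomial of degree at most $2i$. Fix $N\ge3$. By Gauss–Hermite quadrature there is a finitely supported distribution $\nu$ on $\mathbb R^j$ with standard Gaussian moments up to degree $2N$. Put $p_t\propto L_t\,\nu^{\otimes(k+2)}$.

Integrating any of the variables against $\nu$ instead of the Gaussian distribution leaves the Taylor coefficients up to $t^N$ unchanged. So on the support of $p_t$, the functions $\ell_0,\dots,\ell_k$ differ from the Gaussian ones by $O(t^{N+1})$. Thus $D\asymp t^4$ and $\sigma^2=O(D^{(N+1)/2})$, with $N$ arbitrary. ∎

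For binary $Y$ we have $\Sigma_{k,1}=\{0,1,\dots,k\}$, which accounts for the exceptional integers in [6, Theorem 2]. If $X$ and $Y$ have at least three values and $k\ge3$, then $\beta=2/3$ is also exceptional, as three lines at angles of $60^\circ$ show.

Scalar sums of projections were classified by Kruglyak, Rabanovich and Samoilenko [5]. By their results, $\bigcup_d\Sigma_{k,d}$ equals $\{0,1,3/2,2,3\}$ for $k=3$ and $\{2\}\cup\{2\pm2/i:i=1,2,\dots\}$ for $k=4$. For $k\ge5$ it contains every rational number between $(k-\sqrt{k^2-4k})/2$ and $(k+\sqrt{k^2-4k})/2$.

## 4 APPLICATION TO THE JMI-BASED TEST

Let $\hat p$ be the table of frequencies of $n$ independent observations from $p_n$. Let $\widehat{\mathrm{JMI}}$ and $\hat\sigma$ be the plug-in estimators of $J_n=\mathrm{JMI}(p_n)$ and $\sigma_n=\sigma(p_n)$.

The chi-square branch of Algorithm 1 in [6] refers $2n\widehat{\mathrm{JMI}}$ to the distribution $\chi^2_{2n\hat\mu}$. Here $\hat\mu$ is the mean of the statistic over a fixed number of samples in which $X$ is permuted within the strata of $Z$.

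**Theorem 3.** *(i) Fix the alphabets and $\eta$. If $p_n\in\mathcal P_\eta$ and $nJ_n^{\theta_k}\to\infty$, then $\hat\sigma/\sigma_n\to1$ in probability and*
$$n^{1/2}(\widehat{\mathrm{JMI}}-J_n)/\sigma_n\xrightarrow{d}N(0,1).$$

*(ii) Assume that $k\ne3$ or $m\le4$. Let $p_n$ be members of the family in Theorem 1(ii) with $nJ_n^{\theta_k}=O(1)$. Then $\hat\sigma^2=O_P(1/n)$, and no deterministic centring and scaling makes $\widehat{\mathrm{JMI}}$ converge to $N(0,1)$.*

*(iii) In the setting of (ii), let $k\ge2$, $X\perp Y|Z$ and $nJ_n\to\infty$. Then the p-value of the chi-square branch tends to $1/2$ in probability.*

*Proof.* Put $V_n=n^{1/2}(\hat p-p_n)$ and let $\psi_n$ correspond to $p_n$. Taylor's formula gives
$$n(\widehat{\mathrm{JMI}}-J_n)=n^{1/2}(\psi_n-J_n)^TV_n+\tfrac12V_n^TH(p_n)V_n+o_P(1),\tag{20}$$
where $H$ is the Hessian of JMI. The function $\sigma$ is the Euclidean norm of the smooth vector $\sqrt p\,(\psi-J)$. It is therefore Lipschitz on $\mathcal P_{\eta/2}$, and $\hat\sigma=\sigma_n+O_P(n^{-1/2})$.

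(i) Theorem 1(i) gives $n\sigma_n^2\to\infty$. Hence $\hat\sigma/\sigma_n\to1$ in probability, and the quadratic term in (20) is negligible after division by $n^{1/2}\sigma_n$. Since $|\psi_n-J_n|/\sigma_n\le\eta^{-1/2}$, Lindeberg's theorem applies to the linear term.

(ii) Now $n\sigma_n^2=O(1)$, which gives the claim on $\hat\sigma$. Along a subsequence, $n^{1/2}(\psi_n-J_n)$ converges and $p_n\to p_*$ with $\mathrm{JMI}(p_*)=0$. Also $V_n$ converges in distribution to a Gaussian vector which is nondegenerate on the hyperplane of vectors with zero sum.

On this hyperplane $H(p_*)$ is positive semidefinite, because $p_*$ minimizes JMI. It is nonzero by (2), because a conditional log odds ratio given $Z_1$ is a contrast of $\ell_1$ with nonzero derivative. So (20) converges in distribution to $\sum_i(c_i\xi_i+b_i\xi_i^2)$, where the $\xi_i$ are independent standard normal and the $b_i\ge0$ are not all zero. The third cumulant of this limit is $\sum_i(6c_i^2b_i+8b_i^3)>0$. The limit is thus nondegenerate and not normal, and the convergence of types theorem finishes the proof.

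(iii) Given the data, a permuted table has mean $\hat p(x|z)\hat p(y|z)\hat p(z)$. Its counts are hypergeometric, so its frequencies have variance $O(1/n)$. Under $X\perp Y|Z$ it therefore equals $p_n+O_P(n^{-1/2})$, and (20) applies to it as well. Thus both $2n\widehat{\mathrm{JMI}}$ and $2n\hat\mu$ equal $2nJ_n+O_P(1)$. As $\nu\to\infty$, the distribution function of $\chi^2_\nu$ at $\nu+O(1)$ tends to $1/2$. ∎

For example, let $Y$ be binary, $X$ ternary and $k\ge3$. Throughout the range $n^{-1}\ll\mathrm{JMI}\lesssim n^{-3/5}$ there are null distributions for which the estimated variance is $O_P(1/n)$, just as when $\mathrm{JMI}=0$. For these distributions, neither the normal benchmark nor $\chi^2_{2n\hat\mu}$ describes the statistic. This conclusion does not concern the scaled chi-square variant of [6] or the exact permutation test.

## 5 CONCLUSIONS

We have given the quantitative form of the equivalence between $\sigma^2=0$ and $\mathrm{JMI}=0$ for distributions with cell probabilities bounded away from zero. For $k\ge4$ the worst-case threshold for normality is $n^{-m/(2m-1)}$, whose exponent approaches $-1/2$ as both alphabets grow. For the other measures $J^{\beta,\beta}$, the existence of a quadratic bound near independence is decided by a sum-of-projections condition. The optimal JMI exponent for $k=3$ and $m\ge5$ remains open, as does the dependence of the constants on $\eta$ and $k$.
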